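\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{xspace}

\newcommand{\MLS}{\textnormal{\textsf{MLS}}\xspace}
\newcommand{\MLSI}{\textnormal{\textsf{MLSI}}\xspace}
\newcommand{\tok}[2]{\mathsf{t}(#1,#2)}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Convexity of Multi-Level Syllogistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multi-Level Syllogistic (\MLS) is the quantifier-free language of membership, equality, inclusion, union, intersection, and difference over pure well-founded sets. Cantone, De Domenico, and Maugeri proved that \MLS is convex: a conjunction of its literals that entails a finite disjunction of equalities between variables must entail one of them. We give a self-contained proof of about a page, based on a single recursive formula that merges finitely many models into one. The same proof shows that convexity survives the addition of a finiteness predicate. On the other hand, we show that it is lost when the general intersection operator is added, contrary to a conjecture of the same authors.\\[.2cm]
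\textbf{Keywords:} convex theories, Nelson-Oppen combination, multi-level syllogistic, computable set theory.
\end{abstract}

\section*{Introduction}

Verification conditions often mix several kinds of data, such as numbers, lists, and sets. The Nelson-Oppen method \cite{NO79} handles such mixtures, for stably infinite theories with disjoint signatures, by letting the individual decision procedures exchange the equalities they can derive between shared variables. In general a procedure may derive only a disjunction of equalities, and the method must then branch.

Convexity is the property that rules this out. A theory $T$ is \emph{convex} if, whenever a conjunction $\varphi$ of literals entails in $T$ a disjunction $x_1=y_1\vee\cdots\vee x_n=y_n$ of $n\geq 1$ equalities between variables, $\varphi$ entails $x_i=y_i$ in $T$ for some $i$. If the component theories are convex and their conjunctions can be decided in polynomial time, then the combined procedure runs in polynomial time too \cite{Opp80}.

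In \cite{CDM21}, Cantone, De Domenico, and Maugeri established the convexity of Multi-Level Syllogistic (\MLS), the core language of computable set theory \cite{FOS80,CFO89}. Their argument, the only earlier one known to us, first rewrites all literals in terms of two kinds of atoms. It then takes a model satisfying as few of the given equalities as possible, inserts a set of large rank so as to break one more equality, and repairs the damaged memberships in successive rounds. Eight lemmas and two corollaries serve to bound the number of rounds, to follow the ranks through them, and to check the outcome.

In this paper we prove the same theorem directly. Given one countermodel for each equality, we write down a common countermodel by the formula \eqref{eq:merge} below, and two short lemmas determine which atoms it satisfies. The proof applies to arbitrary conjunctions of \MLS-literals and needs no normal form, minimal counterexample, repair process, or rank estimate.

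The ingredients have a history. Deriving convexity from a product of models goes back to McKinsey \cite{McK43}. Describing the Boolean behavior of sets by \emph{places}, and building a model recursively from fresh elements together with the values of other variables, are classical techniques in decision procedures for \MLS \cite{FOS80,CFO89}. Related constructions are the realization of tableau branches in \cite{CZ00,Ste22} and the passage from Boolean to nested models in \cite{CDMO20}. From \cite{CDM21} we keep the idea of letting one model govern membership while other models supply elements that separate variables. Our contribution is to combine these ideas so that the countermodels can be merged in one step.

The construction also bears on two conjectures made in \cite{CDM21}. One concerns a finiteness predicate along with unspecified cardinality constraints; we prove convexity for the constraints $|x|<\kappa$ with $\kappa$ an infinite cardinal, which include finiteness. The other asserts that \MLS with the general intersection operator is convex; we refute it.

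\begin{center}---------------\end{center}

Section~\ref{sec:syntax} fixes the language and its interpretation, and Section~\ref{sec:convex} contains the proof of convexity. The two extensions are treated in Section~\ref{sec:ext}, and Section~\ref{sec:concl} concludes.

\section{Syntax and semantics of \MLS}\label{sec:syntax}

The formulae of \MLS are built with propositional connectives from the \textsc{membership atoms} $x\in y$ and the \textsc{Boolean atoms}
\[
x=\varnothing,\qquad x=y,\qquad x\subseteq y,\qquad x=y\cup z,\qquad x=y\cap z,\qquad x=y\setminus z,
\]
where $x,y,z$ are variables. A \textsc{literal} is an atom or a negated atom.

A \textsc{set assignment} $M$ over a finite collection $V$ of variables associates with each $x\in V$ a set $Mx$ of the von Neumann universe. All symbols have their standard meaning. We write $M\models\varphi$ when $\varphi$ holds under $M$, and $\models\varphi$ when $\varphi$ holds under every set assignment defined on its variables.

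The \textsc{place} of a set $s$ in $M$ is
\[
\pi_M(s)\coloneqq\{x\in V \mid s\in Mx\},
\]
and the collections $\pi_M(s)$, as $s$ ranges over all sets, are the \emph{places of $M$}. By extensionality, a Boolean atom holds under $M$ exactly when every place $P$ of $M$ meets the corresponding condition:
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
x=\varnothing: & x\notin P, & x=y\cup z: & x\in P\iff y\in P\text{ or }z\in P,\\
x=y: & x\in P\iff y\in P, & x=y\cap z: & x\in P\iff y\in P\text{ and }z\in P,\\
x\subseteq y: & x\in P\implies y\in P, & x=y\setminus z: & x\in P\iff y\in P\text{ and }z\notin P.
\end{array}
\]
The empty place meets all six conditions, so only the nonempty places matter.

\section{Convexity of \MLS}\label{sec:convex}

Let $M_1,\ldots,M_n$, with $n\geq1$, be set assignments over the same finite collection $V$ of variables. We shall merge them into an assignment $N$ that satisfies every literal true in all of them, and that separates any two variables separated by at least one of them.

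\subsubsection*{Proof overview}

For Boolean atoms, it would suffice to assign to $x$ the disjoint union of $M_1x,\ldots,M_nx$. To form this union, we represent the element $s$ of the $i$-th assignment by the \textsc{token}
\[
\tok{i}{s}\coloneqq\big\{\emptyset,\{(i,s)\}\big\}\qquad(1\leq i\leq n,\ s\text{ any set}).
\]
Distinct pairs $(i,s)$ give distinct tokens. Moreover, a token has two members, each of which has at most one member. Hence \emph{no token is a member of a token}.

To take care of membership atoms, we also put the new value of $y$ into the new value of $x$ whenever $M_1y\in M_1x$. Thus, for $x\in V$, we define
\begin{equation}\label{eq:merge}
Nx\ \coloneqq\ \{\tok{i}{s}\mid 1\leq i\leq n,\ s\in M_ix\}\ \cup\ \{Ny\mid y\in V,\ M_1y\in M_1x\}.
\end{equation}
This is a legitimate recursion, since membership is well-founded. The added element $Ny$ will turn out to have the same place as the token $\tok{1}{M_1y}$, and therefore no Boolean atom can notice it.

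\begin{example}
Write $0\coloneqq\emptyset$ and $1\coloneqq\{0\}$. The conjunction $x\in z\wedge y\in z\wedge e=\varnothing$ has the models
\begin{align*}
M_1e&=0, & M_1x&=1, & M_1y&=1, & M_1z&=\{1\},\\
M_2e&=0, & M_2x&=0, & M_2y&=1, & M_2z&=\{0,1\}.
\end{align*}
Each of them falsifies just one of the equalities $x=e$ and $x=y$. Formula \eqref{eq:merge} gives
\begin{align*}
Ne&=\emptyset, & Ny&=\{\tok10,\tok20,Ne\},\\
Nx&=\{\tok10,Ne\}, & Nz&=\{\tok11,\tok20,\tok21,Nx,Ny\},
\end{align*}
a model that falsifies both.\qed
\end{example}

\subsubsection*{Proof details}

We first check that \eqref{eq:merge} creates no unintended memberships.

\begin{lemma}\label{lem:members}
For all $x,y\in V$, all $1\leq i\leq n$, and every set $s$:
\begin{enumerate}[label=(\alph*)]
\item\label{it:token} $\tok{i}{s}\in Nx\iff s\in M_ix$;
\item\label{it:value} $Ny\in Nx\iff M_1y\in M_1x$.
\end{enumerate}
\end{lemma}

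\begin{proof}
If the second set in \eqref{eq:merge} is nonempty, then so is $M_1x$, and hence so is the first set. Thus every nonempty value of $N$ has a token among its members. Tokens are nonempty and have no tokens among their members, so \emph{no value of $N$ is a token}. Since distinct pairs give distinct tokens, \ref{it:token} now follows from \eqref{eq:merge}.

In \ref{it:value}, the implication from right to left holds by definition. Conversely, let $Ny\in Nx$. As $Ny$ is not a token, we have $Ny=Nz$ for some $z\in V$ with $M_1z\in M_1x$. By \ref{it:token} with $i=1$, the equality $Ny=Nz$ forces $M_1y=M_1z$. Hence $M_1y\in M_1x$.
\end{proof}

\begin{lemma}\label{lem:boolean}
A Boolean atom with variables in $V$ holds under $N$ if and only if it holds under each of $M_1,\ldots,M_n$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:members} says that
\[
\pi_N\big(\tok{i}{s}\big)=\pi_{M_i}(s)\qquad\text{and}\qquad\pi_N(Ny)=\pi_{M_1}(M_1y).
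\]
By \eqref{eq:merge}, a set that is neither a token nor a value of $N$ has empty place in $N$. So the nonempty places of $N$ are precisely those of $M_1,\ldots,M_n$ taken together. The claim follows, because a Boolean atom holds under an assignment exactly when all its nonempty places meet the condition listed in Section~\ref{sec:syntax}.
\end{proof}

\begin{theorem}\label{thm:main}
\MLS is convex. That is, if $\varphi$ is a conjunction of \MLS-literals and
\[
\models\varphi\longrightarrow(x_1=y_1\vee\cdots\vee x_n=y_n)
\]
with $n\geq1$, then $\models\varphi\longrightarrow x_i=y_i$ for some $i$.
\end{theorem}

\begin{proof}
We prove the contrapositive. Let $V$ consist of the variables of $\varphi$ and all the $x_i,y_i$. Suppose that for each $i$ there is an assignment $M_i$ over $V$ with $M_i\models\varphi\wedge x_i\neq y_i$, and define $N$ by \eqref{eq:merge}.

The literals $x\in y$ and $x\notin y$ of $\varphi$ hold under $M_1$, hence under $N$ by Lemma~\ref{lem:members}\ref{it:value}. The remaining literals of $\varphi$ are Boolean atoms true under every $M_i$, or negations of Boolean atoms false under every $M_i$, so they hold under $N$ by Lemma~\ref{lem:boolean}. By the same lemma, each equality $x_i=y_i$ fails under $N$, as it fails under $M_i$. Thus $N$ satisfies $\varphi$ and falsifies the disjunction.
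\end{proof}

\section{Two extensions of \MLS}\label{sec:ext}

We begin with cardinality bounds. For each infinite cardinal $\kappa$, consider atoms $|x|<\kappa$, true under $M$ when $Mx$ has fewer than $\kappa$ members. The case $\kappa=\aleph_0$ is the finiteness predicate.

\begin{proposition}
The extension of \MLS with the atoms $|x|<\kappa$, for infinite cardinals $\kappa$, is convex.
\end{proposition}

\begin{proof}
By \eqref{eq:merge}, $Nx$ is the union of a finite set and of one copy of each of $M_1x,\ldots,M_nx$. Since $\kappa$ is infinite, $|Nx|<\kappa$ holds if and only if $|M_ix|<\kappa$ for every $i$. So Lemma~\ref{lem:boolean} is true of the new atoms as well, and the proof of Theorem~\ref{thm:main} applies with these counted among the Boolean atoms.
\end{proof}

The bounds cannot be allowed to be arbitrary: if $|x|<3$, then two of any three members of $x$ coincide, although no particular two need to (compare \cite[Lemma~3.1]{CDM21}).

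Next, let \MLSI be the extension of \MLS with atoms $x=\bigcap y$, true under $M$ when $My$ is nonempty and $Mx$ is the intersection of its members. The convexity of \MLSI was conjectured in \cite{CDM21}.

\begin{proposition}
\MLSI is not convex.
\end{proposition}

\begin{proof}
Consider the conjunction
\[
\varphi\ \coloneqq\quad x=\textstyle\bigcap y\ \wedge\ x'=\bigcap y'\ \wedge\ u=y\cap x'\ \wedge\ u'=y'\cap x\ \wedge\ e=\varnothing.
\]
Suppose that $M\models\varphi$ and that there are $p\in Mu$ and $p'\in Mu'$. From $p\in My$ we get $Mx\subseteq p$, and since $p'\in Mx$, we have $p'\in p$. Symmetrically $p\in p'$, which contradicts well-foundedness. Therefore
\[
\models\varphi\longrightarrow(u=e\ \vee\ u'=e).
\]
However, the assignment
\[
Mx=Mu'=Me=\emptyset,\qquad My=Mx'=Mu=\{\emptyset\},\qquad My'=\{\{\emptyset\}\}
\]
satisfies $\varphi\wedge u\neq e$. Exchanging $x,y,u$ with $x',y',u'$ gives a model of $\varphi\wedge u'\neq e$. So $\varphi$ entails neither disjunct.
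\end{proof}

\section{Conclusions}\label{sec:concl}

The convexity of \MLS comes from one closure property: finitely many set assignments can be merged into one that behaves like their product on Boolean atoms and like the first of them on membership atoms. The asymmetry explains why closure under ordinary products is not available. Indeed, $x\in w\wedge w=y\cup z$ entails $x\in y\vee x\in z$ without entailing either disjunct, so membership cannot be merged coordinatewise.

The same construction accommodates finiteness and, more generally, strict upper bounds by infinite cardinals, whereas the general intersection operator destroys convexity. We have not examined other kinds of cardinality constraints, such as comparisons between the sizes of two variables.

\begin{thebibliography}{10}

\bibitem{CDM21}
D.~Cantone, A.~De Domenico, and P.~Maugeri.
\newblock On the convexity of a fragment of pure set theory with applications within a Nelson-Oppen framework.
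\newblock arXiv:2109.08309, 2021.

\bibitem{CDMO20}
D.~Cantone, A.~De Domenico, P.~Maugeri, and E.~G. Omodeo.
\newblock A quadratic reduction of constraints over nested sets to purely Boolean formulae in CNF.
\newblock In \emph{Proceedings of the 35th Italian Conference on Computational Logic (CILC)}, 2020.

\bibitem{CFO89}
D.~Cantone, A.~Ferro, and E.~G. Omodeo.
\newblock \emph{Computable Set Theory}.
\newblock Oxford University Press, 1989.

\bibitem{CZ00}
D.~Cantone and C.~G. Zarba.
\newblock A new fast tableau-based decision procedure for an unquantified fragment of set theory.
\newblock In \emph{Automated Deduction in Classical and Non-Classical Logics}, LNCS 1761. Springer, 2000.

\bibitem{FOS80}
A.~Ferro, E.~G. Omodeo, and J.~T. Schwartz.
\newblock Decision procedures for elementary sublanguages of set theory. I. Multi-level syllogistic and some extensions.
\newblock \emph{Communications on Pure and Applied Mathematics}, 33:599--608, 1980.

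\bibitem{McK43}
J.~C.~C. McKinsey.
\newblock The decision problem for some classes of sentences without quantifiers.
\newblock \emph{Journal of Symbolic Logic}, 8:61--76, 1943.

\bibitem{NO79}
G.~Nelson and D.~C. Oppen.
\newblock Simplification by cooperating decision procedures.
\newblock \emph{ACM Transactions on Programming Languages and Systems}, 1:245--257, 1979.

\bibitem{Opp80}
D.~C. Oppen.
\newblock Complexity, convexity and combinations of theories.
\newblock \emph{Theoretical Computer Science}, 12:291--302, 1980.

\bibitem{Ste22}
L.~Stevens.
\newblock Towards a verified tableau prover for a quantifier-free fragment of set theory.
\newblock arXiv:2209.14133, 2022.

\end{thebibliography}

\end{document}
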